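# Egalitarian Kidney Exchange with Short Cycles and Chains: Strategy-Proof Approximation via Random Fees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For pairwise kidney exchange with 0-1 preferences, one mechanism is Lorenz-dominant, strategy-proof and computable in polynomial time (Roth, Sönmez and Ünver; Li, Liu, Huang and Tang). We ask how much of this survives when cycles and chains of up to $L$ vertices are allowed. Already for $L=3$, a patient can manipulate every exactly maximin rule by hiding a compatible donor, while random priority misses the maximin value by a factor $\Omega(\sqrt n)$ on some pools of $n$ vertices.

For every fixed $L$, we give a polynomial time randomized mechanism under which no patient can raise her probability of a transplant by hiding compatibilities, and whose lottery is Lorenz-dominant up to a factor $\exp(O(\sqrt{\ln n\,\ln\ln n}))=n^{o(1)}$ on every compatibility graph. The mechanism charges random virtual fees in a convex program. This makes a patient's own loss from hiding proportional to the damage she does to the objective, and lets us solve several such programs adaptively without losing strategy-proofness.

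Some bound on the length is necessary. For $4\le L\le n/2$, every strategy-proof mechanism loses a factor $\Omega(\min\{L,\sqrt n\})$, although $O(\log n)$ is attainable without incentives.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems; J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Kidney Exchange, Lorenz-dominant, Strategy-proofness, Cycles and Chains

## 1. INTRODUCTION

A kidney exchange must decide which patients receive a transplant, and it cannot use money to do so. Its clearing rule faces three demands.

The first is to use the exchanges that hospitals can carry out. These usually include three-way cycles, and chains started by altruistic donors.

The second is to be fair and to make honesty safe. Fairness calls for a lottery, under which a patient's utility is her probability of a transplant. A lottery is *Lorenz-dominant* if, for all $t$ at once, it maximizes the total utility of the $t$ worst-off patients. A mechanism is *strategy-proof* if no patient gains by turning down compatible kidneys or by withholding one of her donors.

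The third is to run in polynomial time.

If only pairwise exchanges are used, the last two demands can be met exactly. Roth, Sönmez and Ünver [19] proved that a Lorenz-dominant lottery exists and that selecting it is strategy-proof. Li, Liu, Huang and Tang [14] computed it in polynomial time by water-filling, and posed the extension to cycles and chains as the next step.

Both results rest on the fact that the matchable sets of patients form a matroid, which fails for three-way cycles. A Lorenz-dominant lottery may then not exist, and maximizing the number of transplants is NP-hard [1], so fairness has to be approximated. Fairness also comes into conflict with incentives. We will see that exact maximin rules become manipulable, while the standard strategy-proof alternative, random priority, is unfair by a polynomial factor.

### 1.1 Our Contribution

We show that for every fixed length bound $L$, exact strategy-proofness and polynomial running time are compatible with Lorenz-domination up to a factor $n^{o(1)}$. For $L\ge3$, we know of no earlier bound for a strategy-proof mechanism beyond the trivial factor $n$, even for the maximin objective alone and with unlimited running time.

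The main obstacle is that utility cannot be taken away from one patient alone: removing her from a cycle cancels the whole cycle. We therefore cannot imitate payments by discarding part of her allocation. The paper proceeds as follows.

1. (Section 3) We define a market, in the form of a convex program, in which each vertex carries a random virtual fee. A patient who hides exchanges loses, in expectation and up to a negligible error, a definite fraction of the resulting drop in the objective. The same drop bounds her influence on everyone else.

2. (Section 4) One market can leave some patients unserved, so we run several rounds on the remaining demand. A patient may now lie in one round in order to profit in a later one. By Section 3, geometrically decreasing weights on the rounds remove this profit. Only $O(\sqrt{\ln n})$ rounds are needed, and for fixed $L$ the resulting factor is $\exp(O(\sqrt{\ln n\,\ln\ln n}))$ (Theorem 1). The factor remains $n^{o(1)}$ whenever $L\ln L=o(\ln n)$, with running time $n^{O(L)}$.

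3. (Section 5) For $4\le L\le n/2$, every strategy-proof mechanism loses a factor $\Omega(\min\{L,\sqrt n\})$ (Theorem 2). So $n^{o(1)}$ is impossible for $L=\lceil n^{c}\rceil$ with fixed $0<c<1$.

These are asymptotic results. The constants in Theorem 1 are large, and the mechanism is not Pareto efficient. We do not determine whether a constant factor is possible for fixed $L$.

### 1.2 Other Related Work

The egalitarian mechanism of [19] builds on the bipartite solution of Bogomolnaia and Moulin [3]. García-Soriano and Bonchi [9] give further algorithms for it. Kurokawa, Procaccia and Shah [12] prove that leximin is strategy-proof on a broad class of 0-1 domains. Example 1.1 shows that three-way exchange lies outside that class.

With longer cycles, one line of work computes fair lotteries for a given graph [6, 8]. Most recently, Chang, Khare and Shmoys [4] approximately optimize any concave fairness objective, given an oracle for the underlying packing problem. Another line designs strategy-proof mechanisms for the number of transplants. Hatfield [11] gives an optimal one, and Emek and Shpiro [7] give a polynomial time $(L-1+\epsilon)$-approximation for cycles. Our incentive model is that of [7, 19]. The incentives of hospitals that own many pairs [2] are a different problem.

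We borrow several tools. Approximate Lorenz-domination is the approximate majorization of Goel and Meyerson [10]. Our fee calculation uses the envelope identity behind Myerson's payment formula [16, 17]. Cole, Gkatzelis and Goel [5] also obtain truthfulness without money by tying utility to a VCG-style marginal contribution, but they do so by discarding resources. Implementing an exactly scaled fractional solution is due to Lavi and Swamy [13]. Absorbing small incentive errors with a strictly truthful lottery appears in Nissim, Smorodinsky and Tennenholtz [18].

### 1.3 Problem Description

A compatibility graph is a directed graph on a set $V$ of $n$ vertices. The vertices in $P\subseteq V$ are patient-donor pairs, called *patients*, and the others are altruistic donors. An arc $v\to p$ means that a donor of $v$ can give to patient $p$.

Fix $3\le L\le n$. An *exchange* is the vertex set of a directed cycle, or of a directed path with at least one arc that starts at an altruist, and it has at most $L$ vertices. Let $H$ be the family of exchanges. Then $H\subseteq\mathcal E$, where $\mathcal E$ is the family of all nonempty subsets of $V$ of size at most $L$. Note that $|\mathcal E|\le n^L$.

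A *packing* is a set of disjoint members of $H$, and a *lottery* is a distribution over packings. Its *utility profile* $x\in[0,1]^P$ lists the probability that each patient is covered. Let $\mathcal P(H)$ be the set of all such profiles. Write $x_{(j)}$ for the $j$th smallest entry of $x$, and put
$$S_t(x)=x_{(1)}+\dots+x_{(t)}.$$

**Definition 1. (Approximate Lorenz-domination)** *A profile $x\in\mathcal P(H)$ is $\alpha$-Lorenz-dominant if $\alpha S_t(x)\ge S_t(y)$ for all $y\in\mathcal P(H)$ and all $1\le t\le|P|$.*

Such a profile $\alpha$-approximates every symmetric, concave, nondecreasing welfare function that is homogeneous of degree one [10, 15]. This includes the minimum utility and the Nash welfare.

For given $V$, $P$ and $L$, a *mechanism* maps the reported graph to a lottery. It is $\alpha$-Lorenz-dominant if its profile always is.

**Definition 2. (Strategy-proofness)** *A mechanism is strategy-proof if, in every graph, deleting arcs incident to a patient $u$ never increases the utility of $u$.*

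Deleting incoming arcs turns down kidneys, and deleting outgoing arcs withholds donors. In both cases $H$ is replaced by $H\setminus F$, where every member of $F$ contains $u$. Our mechanism depends only on $H$ and resists every deletion of this form.

**Example 1.1. (Maximin rules are manipulable.)** Let $L=3$. Take ten patients, with the two-cycles $a_1h_1$, $a_2h_2$, $qh_2$, $a_3h_3$, $a_4h_3$ and the three-cycles
$$h_1\to u\to p\to h_1,\qquad h_2\to u\to p\to h_2,\qquad q\to u\to h_3\to q.$$
There are no other exchanges. Each exchange contains exactly one $h_i$ and exactly one of $a_1,\dots,a_4,p,q$. The maximin value is $1/2$, and every maximin lottery gives these six patients exactly $1/2$. Then $a_3$ and $a_4$ exhaust $h_3$, so $x_u=x_p=1/2$.

Now let $u$ hide the arc $h_1\to u$. The five patients $a_2,a_3,a_4,p,q$ must share $h_2$ and $h_3$. The maximin value is $2/5$, attained by running $\{q,u,h_3\}$ only when $h_2$ serves $a_2$. Every maximin lottery gives these five patients exactly $2/5$ and always uses $h_3$. So $\{q,u,h_3\}$ has probability $1/5$, and $x_u=2/5+1/5>1/2$.

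**Example 1.2. (Random priority is unfair.)** Let $L=3$. Join $a$ by two-cycles to $p$ and to $c_j,c_j'$, and join $b_j$ by two-cycles to $c_j,c'_j$, for $j=1,\dots,N$. Matching $a$ with $p$, and each $b_j$ with a random neighbor, gives everyone at least $1/2$.

A priority mechanism selects the lexicographically best set of patients under a given order. It cannot match $p$ if some $c_j$ and $c'_j$ both precede $p$, since one of them would be unmatched and could replace $p$. Under a uniformly random order, therefore, $x_p\le\int_0^1(1-s^2)^N\,ds\le1/\sqrt N$.

## 2. PRELIMINARIES

For $f\in\mathbb R_{\ge0}^H$, write $f(v)=\sum_{e\ni v}f_e$. We call $f$ a *fractional packing* if $f(v)\le1$ for all $v\in V$.

**Lemma 1.** *Given a fractional packing $f$, one can construct in polynomial time a lottery that contains each $e\in H$ with probability exactly $f_e/L$.*

**Proof:** Process the exchanges in any order. Give $e$ the leftmost subset $I_e\subseteq[0,1)$ of measure $f_e/L$ that avoids $I_{e'}$ for all earlier $e'$ meeting $e$. The forbidden measure is at most $\sum_{v\in e}(1-f_e)/L\le1-f_e$, so there is room. Each step creates at most one new interval endpoint. Finally, draw a uniform point of $[0,1)$ and output all $e$ for which $I_e$ contains it. ■

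The function $S_t$ is the minimum of the sums over all $t$-subsets of coordinates. It is therefore concave, nondecreasing and positively homogeneous.

Call the $J=\lceil\log_2n\rceil+1$ numbers $1,\frac12,\dots,2^{-(J-1)}$ *levels*. The next lemma is a version of the standard link between majorization and truncated sums [15]. It lets us work with one level at a time.

**Lemma 2.** *Let $y$ maximize $S_t$ over $\mathcal P(H)$, and suppose $S_t(y)>0$. There is a level $\lambda$ such that every $s\in[0,1]^P$ with*
$$\sum_p s_p\ \ge\ \sum_p\min\{y_p/\lambda,1\}-\tfrac14\tag{1}$$
*satisfies $\lambda S_t(s)\ge S_t(y)/4$.*

**Proof:** Let $n_0$ be the number of patients who lie in no exchange, so that $t>n_0$. Picking a random vertex and executing an exchange through it, if there is one, gives every other patient at least $1/n$. Hence
$$(t-n_0)/n\le S_t(y)\le(t-n_0)\,y_{(t)}.$$
So $y_{(t)}\ge1/n$, and some level satisfies $\lambda\le y_{(t)}<2\lambda$. For this level,
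$$\sum_p\min\{y_p/\lambda,1\}\ge(|P|-t)+S_t(y)/(2\lambda).$$
Also $S_t(s)\ge\sum_ps_p-(|P|-t)$. Together with (1), these give $S_t(s)\ge S_t(y)/(2\lambda)-1/4$. The claim follows because $S_t(y)\ge\lambda$. ■

**Parameters:** The following numbers depend only on $n$ and $L$:
$$W=\lceil8L\ln(2n)\rceil,\qquad R=2W,\qquad\kappa=\sqrt{LR},\qquad\eta=Ln^L\exp(-W),$$
$$m=(4L)^{2L}W,\qquad M=1+m\kappa^2,\qquad\gamma=\frac1{2RM^2}.$$
Since $\exp(-W)\le(2n)^{-8L}$, we have
$$\eta\le\tfrac12n^{-L},\qquad n^{L+1}\exp(-W)\le\tfrac12,\qquad n\exp(-W/4)\le\tfrac18.\tag{2}$$
Put $\Lambda=L\ln L+\ln\ln n$. Then $\ln m$ and $\ln(1/\gamma)$ are both $O(\Lambda)$.

## 3. A MARKET WITH RANDOM FEES

A *market* is specified by availabilities $w\in[0,1]^{\mathcal E}$, demands $r\in[0,1]^P$, fees $\theta\in[0,R]^V$ and a capacity $B\ge1$. The mechanism always takes $w$ to be the characteristic vector of the reported family. Fractional $w$ is used only in the analysis. Fees and prices are internal to the computation, and nobody pays them.

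For prices $\pi\in\mathbb R^V$, write $\pi(e)=\sum_{v\in e}\pi_v$, and define $\theta(e)$ in the same way. Let
$$g_e=\exp\big(W-\theta(e)-\pi(e)\big),\qquad Z_p=1+\sum_{e\ni p}w_eg_e.$$
Think of patient $p$ as choosing the set $e\ni p$ with probability $q_{pe}=w_eg_e/Z_p$, and the empty set with probability $1/Z_p$. Put $q_{pe}=0$ if $p\notin e$. The *flow* on $e$ and the *load* on $v$ are
$$z_e=\sum_pr_pq_{pe},\qquad\ell_v=\sum_{e\ni v}z_e.$$
A patient's load counts both her own choices and the choices of others that contain her. The *equilibrium prices* are those that minimize
$$G(\pi)=\sum_pr_p\ln Z_p+\frac B2\|\pi\|_2^2,$$
and $\Psi$ denotes the minimum value.

**Lemma 3.** *The equilibrium prices are unique and depend smoothly on $(w,r,\theta)$. They satisfy $\ell=B\pi$, and $0\le\pi_v\le R$ for all $v$.*

**Proof:** We have $\nabla G=B\pi-\ell$ and $\partial\ell/\partial\pi=-A$. Here $A=\sum_pr_pA_p$, where $A_p$ is the covariance matrix of the characteristic vector of the set chosen by $p$. So $A$ is positive semidefinite, and the Hessian of $G$ is $BI+A\succeq I$. This gives existence, uniqueness and $\ell=B\pi$. Smoothness follows from the implicit function theorem.

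Loads are nonnegative, so $\pi\ge0$. If $\pi_v>R$, then $g_e\le\exp(-W)$ for all $e\ni v$. This gives $\pi_v\le\ell_v\le\eta<1$, a contradiction. ■

From now on, all quantities are evaluated at the equilibrium prices.

To study a deviation, fix a patient $u$ and a subfamily $F\subseteq H$ whose members all contain $u$. We move from the false report to the true one along
$$w(\tau)=\mathbf 1_{H\setminus F}+\tau\mathbf 1_F,\qquad0\le\tau\le1.$$
Define
$$\delta_p=\sum_{e\in F:\,e\ni p}\frac{g_e}{Z_p},\qquad D=\sum_pr_p\delta_p\ge0.$$
We write $\partial_\tau$ for the derivative in $\tau$ when $r$ and $\theta$ are held fixed and the prices stay in equilibrium.

### 3.1 The Direct Effect of a Report

We say that fees are *random* if the $\theta_v$ are independent, each with density $2s/R^2$ on $[0,R]$. Equivalently, each fee is $R$ times the larger of two independent uniform numbers in $[0,1]$.

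**Lemma 4.** *For fixed $\tau$ and $r$, and random fees,*
$$\mathbb E[\partial_\tau\ell_u]\ \ge\ \frac{\mathbb E[D]-2\eta}{R}.$$

**Proof:** Since $\nabla G=0$ at equilibrium, the chain rule gives
$$\partial\Psi/\partial\theta_u=-\ell_u,\qquad\partial_\tau\Psi=D.$$
Mixed partial derivatives agree, so $\partial_\tau\ell_u=-\partial D/\partial\theta_u$.

Fix all other fees, and write $D(s)$ for the value of $D$ at $\theta_u=s$. Integration by parts gives
$$\int_0^R\frac{2s}{R^2}\,\partial_\tau\ell_u\,ds=-\frac2RD(R)+\frac2{R^2}\int_0^RD(s)\,ds\ \ge\ -\frac2RD(R)+\frac1R\int_0^R\frac{2s}{R^2}D(s)\,ds.$$
Every $e\in F$ contains $u$, and all prices and fees are nonnegative. So at $\theta_u=R$ we have $g_e\le\exp(-W)$ for all $e\in F$, and hence $D(R)\le\eta$. Averaging over the other fees completes the proof. ■

The choice of density has a simple reason. With a uniform fee, the expected load of $u$ would be $1/R$ times the difference between $\Psi$ at $\theta_u=0$ and at $\theta_u=R$. The top fee all but removes $u$ from the market, so this difference is essentially her marginal contribution. The increasing density ties her gain to the *average* of $D$ over the fees actually drawn, which is the quantity we need next.

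### 3.2 The Indirect Effect of a Report

In later rounds the demands will also depend on the report. So let $r=r(\tau)$ be smooth and positive. A dot denotes the total derivative in $\tau$ with the fees fixed. Put $h_p=\dot r_p/r_p$.

A report changes demands in two ways. It has a concentrated effect on the members of the hidden exchanges, and a diffuse effect through prices. We measure both with the norm
$$\|h\|_r=\min_{h=h'+h''}\Big\{\sum_pr_p|h'_p|+\Big(B\sum_pr_p(h''_p)^2\Big)^{1/2}\Big\}.$$
Decreasing $r$ coordinatewise does not increase this norm. It is essential that the constants in the next lemma do not depend on $B$.

**Lemma 5.** *For all fees,*

*(a) $|\dot\ell_u-\partial_\tau\ell_u|\le\kappa\|h\|_r$;*

*(b) $\big\|(\dot Z_p/Z_p)_{p\in P}\big\|_r\le D+\kappa^2\big(D+\|h\|_r\big)$.*

**Proof:** Let $Q_{vp}=\sum_{e\ni v}q_{pe}$. Each column of $Q$ is a convex combination of characteristic vectors of sets of size at most $L$. So it has sum at most $L$ and Euclidean norm at most $\sqrt L$. By Lemma 3, $\sum_pQ_{vp}r_p=\ell_v\le BR$.

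Differentiating $\ell=Qr$ gives $\dot\ell=-A\dot\pi+b+Q\dot r$, where
$$b=\sum_pr_p\sum_{e\ni p}\Big(\mathbf 1[e\in F]\,\frac{g_e}{Z_p}-q_{pe}\delta_p\Big)\mathbf 1_e.$$
For each $p$, the absolute values of the coefficients in the inner sum add up to at most $2\delta_p$. Hence $\|b\|_2\le2\sqrt L\,D\le\kappa D$. Since $\dot\ell=B\dot\pi$,
$$\dot\ell=(I+A/B)^{-1}(b+Q\dot r),\qquad\partial_\tau\ell=(I+A/B)^{-1}b.\tag{3}$$
The matrix $(I+A/B)^{-1}$ has operator norm at most 1.

Next we bound $Q\dot r$. Take any decomposition $h=h'+h''$. The part $h'$ contributes a vector of Euclidean norm at most $\sqrt L\sum_pr_p|h'_p|$. For $h''$, the Cauchy-Schwarz inequality gives
$$\sum_v\Big(\sum_pQ_{vp}r_ph''_p\Big)^2\le\sum_v\ell_v\sum_pQ_{vp}r_p(h''_p)^2\le\kappa^2B\sum_pr_p(h''_p)^2.$$
So $\|Q\dot r\|_2\le\kappa\|h\|_r$. With (3), this proves (a), and also
$$\|\dot\ell\|_2\le\kappa\big(D+\|h\|_r\big).\tag{4}$$

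For (b), note that $\dot Z_p/Z_p=\delta_p-(Q^{\mathsf T}\dot\pi)_p$. We use $\delta$ as the first part of the decomposition, at cost $D$. For the second part, Cauchy-Schwarz gives
$$B\sum_pr_p\Big(\sum_vQ_{vp}\dot\pi_v\Big)^2\le BL\sum_v\ell_v\dot\pi_v^2\le B^2LR\,\|\dot\pi\|_2^2=\kappa^2\|\dot\ell\|_2^2.$$
So the norm in (b) is at most $D+\kappa\|\dot\ell\|_2$. Now apply (4). ■

## 4. THE DAMPED FILLING MECHANISM

### 4.1 Filling to a Given Level

Let
$$T=\big\lceil\sqrt{(\ln n)/\Lambda}\,\big\rceil,\qquad K=\big\lceil(8n)^{1/T}\big\rceil.$$
Note that $T\le n$. For a level $\lambda$, the procedure $\mathsf{Fill}(\lambda)$ uses the capacity $B=KmL^2/\lambda$ and works as follows.

1. Set $r^1_p=1$ for every patient $p$.

2. In round $k=1,\dots,T$, solve $m$ markets with the same demands $r^k$ and with fresh independent random fees $\theta^{k,1},\dots,\theta^{k,m}$. The quantities of the $i$th market carry the superscript $k,i$. Then set
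$$r^{k+1}_p=r^k_p\prod_{i=1}^m\frac1{Z^{k,i}_p}.$$

3. Return
$$f_e=\frac1B\sum_{k=1}^T\gamma^k\sum_{i=1}^mz^{k,i}_e.$$

Thus the demand passed to the next round is the part that chose nothing in all $m$ markets. By Lemma 3, $f(v)\le mR\sum_k\gamma^k\le2\gamma mR\le1$. So $f$ is a fractional packing for every choice of fees.

### 4.2 Incentives

**Lemma 6.** *Suppose every member of $F\subseteq H$ contains $u$. Let $f$ and $f'$ be the outputs of $\mathsf{Fill}(\lambda)$ on $H$ and on $H\setminus F$. Then $\mathbb E[f(u)]\ge\mathbb E[f'(u)]-\eta$.*

**Proof:** Run the procedure with availabilities $w(\tau)$, and let
$$X(\tau)=\sum_k\gamma^k\sum_i\ell^{k,i}_u.$$
All quantities are smooth in $\tau$ and in the fees, which range over a compact set. We may therefore differentiate under the expectation. All demands are positive. Put
$$h^k_p=\dot r^k_p/r^k_p,\qquad N_k=\|h^k\|_{r^k},\qquad D_k=\sum_iD^{k,i}.$$

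We first bound the influence on the demands. We have $h^1=0$ and
$$h^{k+1}_p=h^k_p-\sum_i\dot Z^{k,i}_p/Z^{k,i}_p.$$
Since $r^{k+1}\le r^k$, the triangle inequality and Lemma 5(b) give
$$N_{k+1}\le N_k+(1+\kappa^2)D_k+m\kappa^2N_k\le M(N_k+D_k).$$
By induction, for every choice of fees,
$$N_k\le\sum_{j<k}M^{k-j}D_j.\tag{5}$$

Now consider the load of $u$ in round $k$. The demands $r^k$ are independent of the fees of that round. So Lemma 4 applies to each market of round $k$ after conditioning on the earlier fees. Together with Lemma 5(a) and $m\kappa\le M$, it gives
$$\mathbb E\Big[\sum_i\dot\ell^{k,i}_u\Big]\ge\frac{\mathbb E[D_k]-2m\eta}R-M\,\mathbb E[N_k].$$
Multiply by $\gamma^k$, sum over $k$, and substitute (5):
$$\frac{d}{d\tau}\mathbb E[X]\ \ge\ \sum_{j=1}^T\gamma^j\,\mathbb E[D_j]\Big(\frac1R-M\sum_{d\ge1}(\gamma M)^d\Big)-\frac{2m\eta}R\sum_{k\ge1}\gamma^k.$$
Since $\gamma M\le1/2$, we have $M\sum_{d\ge1}(\gamma M)^d\le2\gamma M^2=1/R$. So the first sum is nonnegative. The subtracted term is at most $4m\gamma\eta/R\le\eta$.

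Integrating over $\tau$ gives $\mathbb E[X(1)]\ge\mathbb E[X(0)]-\eta$. Dividing by $B\ge1$ proves the lemma. ■

### 4.3 Fairness

Let $s_p=1-r^{T+1}_p$ be the part of the demand of $p$ that has been served. Counting only her own choices, and using the union bound,
$$\sum_i\ell_p^{k,i}\ \ge\ r^k_p\sum_i\big(1-1/Z_p^{k,i}\big)\ \ge\ r^k_p-r_p^{k+1}.$$
Summing over the rounds gives
$$f(p)\ge\gamma^Ts_p/B.\tag{6}$$

**Lemma 7.** *With probability at least $1/2$, the vector $s$ produced by $\mathsf{Fill}(\lambda)$ satisfies (1) for every $y\in\mathcal P(H)$.*

**Proof:** A fee is at most $W/(2L)$ with probability $(4L)^{-2}$. So in any one market, a given exchange $e$ has $\theta(e)\le W/2$ with probability at least $(4L)^{-2L}$. This fails in all $m$ markets of a round with probability at most $\exp(-W)$. By (2) and a union bound, the following event has probability at least $1/2$:

> For every round $k$ and every $e\in H$, some market $i$ has $\theta^{k,i}(e)\le W/2$.

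Assume this event and fix $y$. Put
$$O=\sum_p\min\{y_p/\lambda,1\},\qquad\sigma_k=\sum_p(1-r^{k+1}_p),\qquad\Delta_k=\sigma_k-\sigma_{k-1}.$$
Thus $\sigma_0=0$ and $\sigma_T=\sum_ps_p$.

Fix a round $k$. Let $C$ be the set of vertices whose price exceeds $W/(4L)$ in some market of this round. Let $U$ be the set of patients all of whose exchanges meet $C$, including patients with no exchange.

*Patients outside $U$ are served.* Such a patient $p$ lies in an exchange $e$ that avoids $C$. In some market $i$ we have $\theta^{k,i}(e)\le W/2$, and also $\pi^{k,i}(e)\le W/4$. Then $Z_p^{k,i}\ge\exp(W/4)$, so $r^{k+1}_p\le\exp(-W/4)$. By (2),
$$|P\setminus U|\le\sigma_k+\tfrac18.\tag{7}$$

*No lottery gives much to $U$.* In each market of round $k$, the total load is at most
$$L\sum_pr^k_p\big(1-1/Z^{k,i}_p\big)\le L\Delta_k.$$
A vertex of $C$ has load above $BW/(4L)$ in some market. Hence $|C|\le4mL^2\Delta_k/(BW)$. A packing has at most $|C|$ exchanges that meet $C$, so it covers at most $L|C|$ patients of $U$. Using $W\ge4L$ and $B=KmL^2/\lambda$, we get
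$$\sum_{p\in U}y_p/\lambda\ \le\ L|C|/\lambda\ \le\ \Delta_k/K.\tag{8}$$

By (7) and (8), $O\le\sigma_k+\frac18+\Delta_k/K$. In terms of the gap $\rho_k=O-\frac18-\sigma_k$, this reads $\rho_k\le(\rho_{k-1}-\rho_k)/K$, that is,
$$\rho_k\le\rho_{k-1}/(K+1).$$
Since $\rho_0\le n$, we obtain $\rho_T\le n/K^T\le\frac18$. Therefore $\sigma_T\ge O-\frac14$, which is (1). ■

### 4.4 The Mechanism

The *damped filling mechanism* takes each of the following two branches with probability $1/2$.

1. Draw $L$ vertices independently and uniformly. If the set of drawn vertices belongs to $H$, execute that exchange alone. Otherwise execute nothing.

2. Draw a level $\lambda$ uniformly, and let $f$ be the output of $\mathsf{Fill}(\lambda)$. Compute a rational vector $\tilde f\ge0$ with $f_e-\xi\le\tilde f_e\le f_e$ for all $e$, where $\xi=\frac12n^{-2L}$. Execute the lottery that Lemma 1 gives for $\tilde f$.

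The first branch gives a small strict reward for every reported exchange. It pays for both the error $\eta$ in Lemma 6 and the numerical error $\xi$.

**Theorem 1.** *Let $3\le L\le n$ and $\Lambda=L\ln L+\ln\ln n$. For cycles and chains of at most $L$ vertices, the damped filling mechanism is strategy-proof, runs in expected time $n^{O(L)}$, and is $\alpha$-Lorenz-dominant with*
$$\alpha=\exp\Big(O\big(\sqrt{\Lambda\ln n}+\Lambda\big)\Big).$$
*In particular, for fixed $L$ the running time is polynomial and $\alpha=\exp(O(\sqrt{\ln n\,\ln\ln n}))$.*

**Proof:** *Strategy-proofness.* Suppose a deviation of $u$ removes the family $F$. If $F$ is empty, nothing changes. Otherwise her utility in the first branch falls by at least $n^{-L}$, because each set in $\mathcal E$ is drawn with a fixed probability of at least $n^{-L}$. By Lemmas 1 and 6 and by (2), her utility in the second branch rises by at most
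$$(\eta+n^L\xi)/L\le n^{-L}/L.$$
So she is strictly worse off.

*Fairness.* Let $x$ be the profile of the mechanism. Fix $t$, and let $y$ maximize $S_t$ over $\mathcal P(H)$. We may assume $S_t(y)>0$. Let $\lambda$ be the level given by Lemma 2, and let $f$, $s$ and $B$ refer to $\mathsf{Fill}(\lambda)$.

A patient who lies in some exchange receives at least $n^{-L}$ in the first branch. This exceeds what she loses in the second branch when $f$ is replaced by $\tilde f$. Every other patient has $f(p)=0$. So by (6), for every patient $p$,
$$x_p\ \ge\ \frac{\mathbb E[f(p)]}{2JL}\ \ge\ \frac{\lambda\,\mathbb E[s_p]}\beta,\qquad\text{where }\beta=2JKmL^3\gamma^{-T}.$$
Jensen's inequality and Lemmas 2 and 7 now give
$$S_t(x)\ \ge\ \frac\lambda\beta\,\mathbb E[S_t(s)]\ \ge\ \frac{S_t(y)}{8\beta}.$$
So we may take $\alpha=8\beta$. Its logarithm is $O\big((\ln n)/T+T\Lambda\big)=O(\sqrt{\Lambda\ln n}+\Lambda)$.

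*Running time.* The family $H$ can be listed in time $n^{O(L)}$, and there are $Tm=n^{O(L)}$ markets. In each market the trace of $A$ is at most $Ln$, so the Hessian of $G$ has its eigenvalues in $[B,B+Ln]$. Gradient descent therefore finds the prices to $\nu$ bits in time polynomial in $n^L$ and $\nu$.

It remains to control the propagation of errors. The partial derivatives of the probabilities $q_{pe}$ and $1/Z_p$ with respect to any fee or price lie in $[-1,1]$. So for fixed $\pi$, the gradient $\nabla G$ is $n^{O(L)}$-Lipschitz in $(r,\theta)$. Since $G$ is 1-strongly convex, the equilibrium prices are $n^{O(L)}$-Lipschitz as well, and so are the flows and the updated demands. If computed demands are clipped to $[0,1]$, each round thus magnifies errors by at most $n^{O(L)}$.

Consequently it suffices to sample the first $\nu=O(LT\log n)$ bits of each uniform number defining a fee, and to compute to $\nu$ bits. Whatever the remaining bits are, this determines every $f_e$ to within $\xi/2$. Subtracting $\xi/2$ and taking the positive part gives $\tilde f$. All other random choices have rational probabilities and can be sampled exactly within the stated expected time. ■

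**False claims of compatibility:** Definition 2 concerns hiding. Suppose also that a chosen set is executed along a uniformly random reported cycle or chain on that set. Then the first branch gives every reported cycle and chain of at most $L$ vertices positive probability. So if an incompatible transplant has utility $-\infty$, as in [7], a patient cannot gain by claiming false compatibilities either.

**The number of transplants:** Because of the damping, the mechanism by itself leaves much capacity unused. It can, however, be added to any other strategy-proof rule. Utilities are linear under mixing, so the following is immediate.

**Corollary 1.1.** *Let $\mathcal A$ be a strategy-proof mechanism and $0<\epsilon\le1$. Run damped filling with probability $\epsilon$, and run $\mathcal A$ otherwise. The result is strategy-proof and $(\alpha/\epsilon)$-Lorenz-dominant, and every patient keeps at least a $1-\epsilon$ fraction of her utility under $\mathcal A$.*

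For example, $\mathcal A$ may maximize the number of transplants, breaking ties by a fixed order on packings [11]. The mixture then achieves a $1-\epsilon$ fraction of the optimum in expectation, at the cost of solving an NP-hard problem.

For polynomial time, $\mathcal A$ may instead pack exchanges greedily in a fixed order [7]. This achieves a $1/(2L)$ fraction of the optimum, because every exchange meets a covered vertex and at least half of the covered vertices are patients. Both choices of $\mathcal A$ are strategy-proof, since an unmatched patient cannot change their output by hiding.

## 5. A LOWER BOUND FOR LONGER CYCLES

Without incentives, the factor $O(\log n)$ is attainable for every $L$, by the argument of Goel and Meyerson [10]. The values $\max_yS_t(y)$ are nondecreasing in $t$, and the nonzero ones lie in $[1/n,n]$. It suffices to take the smallest $t$ in each dyadic range of values and to mix the corresponding optimal lotteries uniformly. Strategy-proof mechanisms cannot match this.

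**Theorem 2.** *Let $4\le L\le n/2$, and let all $n$ vertices be patients. Every strategy-proof $\alpha$-Lorenz-dominant mechanism, whatever its running time, has*
$$\alpha\ge\tfrac12\min\{L-2,\lfloor\sqrt n/2\rfloor\}.$$
*For fixed $L$ and $n\to\infty$, it has $\alpha\ge L-2-o(1)$. Both bounds hold even if a patient can hide only one incoming arc.*

**Proof:** Choose integers $1\le d\le L-2$ and $N\ge1$ with $L-2+N(d+1)\le n$. Take a path $o\to a_1\to\dots\to a_{L-3}$. For each $i\le N$, add vertices $u_i,v_{i1},\dots,v_{id}$ and the arcs
$$o\to u_i,\qquad a_{L-3}\to u_i,\qquad u_i\to v_{ij}\to o\ \ (j\le d),\qquad v_{ij}\to v_{i,j+1}\ \ (j<d).$$
The remaining $n_0$ vertices are isolated.

Every cycle contains $o$ and exactly one $u_i$. So the utilities of $u_1,\dots,u_N$ sum to at most 1, and we may assume that $u_1$ receives at most $1/N$.

Let $u_1$ hide the arc $o\to u_1$. Every cycle through a vertex $v_{1j}$ must now contain $o,a_1,\dots,a_{L-3},u_1$. The length bound leaves room for only one more vertex. Hence, in every lottery, the utility of $u_1$ is the sum of the utilities of $v_{11},\dots,v_{1d}$.

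In the new graph, choose uniformly among these $d$ cycles and the $N-1$ cycles
$$o\to u_i\to v_{i1}\to\dots\to v_{id}\to o\qquad(i\ge2).$$
This gives every non-isolated patient at least $1/(N+d-1)$. By Definition 1 with $t=n_0+1$, the mechanism gives each $v_{1j}$ at least $1/(\alpha(N+d-1))$. Strategy-proofness then forces
$$\frac d{\alpha(N+d-1)}\le\frac1N,\qquad\text{that is,}\qquad\alpha\ge\frac{Nd}{N+d-1}.$$

For the first bound, take $N=d=\min\{L-2,\lfloor\sqrt n/2\rfloor\}$, so that $N(d+1)\le2d^2\le n/2$. For the second, take $d=L-2$ and let $N$ grow with $n$. ■

## 6. FUTURE WORK

The main open question is whether, for $L=3$, a strategy-proof mechanism can be Lorenz-dominant up to a constant or polylogarithmic factor. Our analysis balances the extra capacity $n^{1/T}$ against the damping $\gamma^{-T}$, so it cannot give such a bound by a different choice of $T$.

It is also open whether $n^{o(1)}$ is attainable for all $L=n^{o(1)}$. Our dependence on $L$ comes from the small chance that all the fees on an exchange are low together. Finally, it would be valuable to find a mechanism with similar guarantees that is Pareto efficient ex post and has constants suited to real pools.

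## 7. REFERENCES

[1] D. J. Abraham, A. Blum, and T. Sandholm. Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges. In *ACM EC*, 2007.

[2] I. Ashlagi, F. Fischer, I. A. Kash, and A. D. Procaccia. Mix and match: a strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior*, 91:284–296, 2015.

[3] A. Bogomolnaia and H. Moulin. Random matching under dichotomous preferences. *Econometrica*, 72(1):257–279, 2004.

[4] C. S. Chang, A. Khare, and D. B. Shmoys. Optimizing for fairness in generalized kidney exchange: theory and computations. arXiv:2605.20070, 2026.

[5] R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division: allocating divisible items without payments. In *ACM EC*, 2013.

[6] T. Demeulemeester, D. Goossens, B. Hermans, and R. Leus. Fair integer programming under dichotomous and cardinal preferences. arXiv:2306.13383, 2023.

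[7] Y. Emek and M.-E. Shpiro. Barter exchange with bounded trading cycles. arXiv:2410.06683, 2024.

[8] G. Farnadi, W. St-Arnaud, B. Babaki, and M. Carvalho. Individual fairness in kidney exchange programs. In *AAAI*, 2021.

[9] D. García-Soriano and F. Bonchi. Fair-by-design matching. *Data Mining and Knowledge Discovery*, 34, 2020.

[10] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4):301–323, 2006.

[11] J. W. Hatfield. Pairwise kidney exchange: comment. *Journal of Economic Theory*, 125(2):189–193, 2005.

[12] D. Kurokawa, A. D. Procaccia, and N. Shah. Leximin allocations in the real world. *ACM Transactions on Economics and Computation*, 6(3–4), 2018.

[13] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 58(6), 2011.

[14] J. Li, Y. Liu, L. Huang, and P. Tang. Egalitarian pairwise kidney exchange: fast algorithms via linear programming and parametric flow. In *AAMAS*, 2014.

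[15] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[16] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[17] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[18] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

[19] A. E. Roth, T. Sönmez, and M. U. Ünver. Pairwise kidney exchange. *Journal of Economic Theory*, 125(2):151–188, 2005.
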